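# Learning Noisy Halfspaces at the Optimal Exponential Rate Using Pair Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—An active learner can estimate a halfspace from noisy labels with an error that decays exponentially in the number of queries, but the best exponent has been known only approximately. We determine it exactly. For halfspaces through the origin of $\mathbb R^{d+1}$ under Massart noise of level $p$, the minimax excess risk after $n$ queries is $\exp(-(1+o(1))\,nE_p(1/d))$, where $E_p$ is Gallager's function for the binary symmetric channel. One learner, based on a procedure we call *pair search*, attains this rate for every $p$ without being told $p$. The same learner attains the optimal leading constant in the number of labels needed for accuracy $\varepsilon$ and any failure probability between $\varepsilon^d$ and $1/2$. Both results allow the dimension to grow with the budget. The learner is not computationally efficient.

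## I. Introduction

Choosing which labels to request can make learning exponentially faster, and halfspaces are the standard example. When each label is wrong with probability at most $p<1/2$, roughly $d(1-2p)^{-2}\ln(1/\varepsilon)$ well-chosen labels suffice for error $\varepsilon$ [1]–[3]. These guarantees hide constant and sometimes logarithmic factors. Such factors sit in the exponent of the learning curve, so losing a factor of two means reaching error $\sqrt\varepsilon$ instead of $\varepsilon$. To our knowledge, the optimal exponent for halfspaces has remained open, even when the noise is constant and known.

Consider an experimenter with a fixed number of trials who wants to locate a linear boundary between working and failing designs. Trials near the current estimate improve its precision. Other trials seem necessary to rule out distant boundaries, since even an exponentially unlikely gross error can dominate the risk. The reliability of a trial may also vary across designs in an unknown way. It is natural to expect that checking distant alternatives and learning the noise level each consume a fixed share of the budget.

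In this paper, we show that neither does. Writing $q=1-p$, the optimal exponent is
$$E_p(1/d)=\frac{\ln 2}{d}-\frac{d+1}{d}\ln\left(p^{\frac d{d+1}}+q^{\frac d{d+1}}\right),$$
and it is attained by a learner that knows only $n$ and $d$. We also find the optimal tradeoff between accuracy and confidence. In particular, at fixed confidence,
$$(1+o(1))\,\frac{d\ln(1/\varepsilon)}{\ln2+p\ln p+q\ln q}$$
labels are necessary and sufficient. Our procedure scores pairs of competing regions at every scale and picks queries for which neither answer raises the total score by much.

## II. Problem Formulation & Related Work

Let $S$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, with uniform distribution $\mu$. Each $\theta\in S$ defines a classifier $h_\theta(x)=\operatorname{sign}\langle\theta,x\rangle$. The learner adaptively queries $n\ge2$ points of $S$ and then outputs $\hat\theta\in S$. A query at $x$ returns $h_\theta(x)$, flipped independently with probability $\eta(x)$. Both $\theta$ and the measurable function $\eta$ are unknown. The condition $\eta\le p$, with $0<p<1/2$, is *Massart noise* of level $p$.

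Let $\Delta=\Delta(\hat\theta,\theta)=\mu(h_{\hat\theta}\ne h_\theta)$. This is the angle between the two vectors divided by $\pi$, so $\Delta\le\|\hat\theta-\theta\|/2$. The excess classification risk under $\mu$ lies between $(1-2p)\Delta$ and $\Delta$. We write $R_n(d,p)$ for the minimax expected excess risk over all $\theta$ and all $\eta\le p$. We write $n^*(\varepsilon,\delta)$ for the smallest budget with which some learner guarantees $\mathbb P(\Delta>\varepsilon)\le\delta$ over the same class.

Let $D$ denote binary relative entropy in nats. For $\sigma\ge0$ and $s=1/(1+\sigma)$, Gallager's function [4] is
$$E_p(\sigma)=\sigma\ln2-(1+\sigma)\ln(p^s+q^s)=\min_{f\in[0,1]}\left[D(f\|p)+\sigma D(f\|\tfrac12)\right].\tag{1}$$
The second equality is Gibbs' inequality, with the minimum at $f=p^s/(p^s+q^s)$. Thus $E_p$ is increasing, concave and $(\ln2)$-Lipschitz, with $E_p(0)=0$ and $E_p'(0)=D(p\|\frac12)$. Define
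$$z(p)=2\sqrt{p(1-p)},\qquad F_p(\sigma)=\min\left\{E_p(\sigma),\ \tfrac12\ln\tfrac1{z(p)}\right\}.$$
Since $e^{-E_p(1)}=(1+z(p))/2\ge\sqrt{z(p)}$, we have $F_p(\sigma)=E_p(\sigma)$ for $\sigma\le1$.

We use three standard volume estimates. First, a $t$-separated subset of a Euclidean ball of radius $Mt$ has at most $(2M+1)^{d+1}$ points. Second, for $t\le1$, a $t$-separated subset of $S$ has at most $2(d+1)(3/t)^d\le(12/t)^d$ points. Both follow by packing balls of radius $t/2$. Third, for every $x\in S$ and $t\le1$,
$$\mu\{\theta:\Delta(\theta,x)\le t\}=\frac{\int_0^{\pi t}\sin^{d-1}\phi\,d\phi}{\int_0^{\pi}\sin^{d-1}\phi\,d\phi}\le(\pi t)^d.\tag{2}$$
Throughout,
$$\ell=\ln(2n),\qquad \Lambda=\sqrt{nd\ell^3},$$
and $O(\cdot)$ hides only absolute constants.

### A. Related Work

In one dimension the problem is noisy binary search, which goes back to Horstein [5]. Burnashev and Zigangirov [6] identify one of $1/\varepsilon$ bins with failure probability at most $\varepsilon^{-1}e^{-nE_p(1)}$. This gives the exponent $E_p(1)/2$ for the expected error [7]. Geometric convergence without discretization is proved in [8]. Sharp constants for the number of queries on a line appear in [6], [9], [10], and [11] adapts Horstein's scheme to unknown noise.

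For halfspaces, margin-based and perceptron methods [1]–[3] achieve nearly the optimal order of labels, and [12] adapts to unknown noise parameters. The query-synthesis method of [13] reduces the problem to a sequence of one-dimensional searches. None of these results identifies the leading constant. Finite classes with known noise and a random stopping time are studied in [14].

Two works are closest to ours. Nowak [15] identifies one of $M$ given halfspaces under Massart noise with failure probability at most $M\exp(-n(1-z(p))/4)$, when his update is tuned to $p$. Merhav [16] studies the transmission of a $d$-dimensional parameter over a known channel, with an unrestricted encoder and no feedback. He shows that Gallager's function at $\rho/d$ limits the exponent of the $\rho$th error moment. His achievable exponents meet his converse only in limiting regimes.

Our proof also borrows several ideas. Balancing the two answers and the volume bound are due to Berlekamp [17]. Fractional powers of a posterior appear in [6] and, for moments, in [18]. Randomizing between neighboring queries is used in [6], [15]. Tracking distant pairs of hypotheses follows Dasgupta [19], and our pairs resemble a well-separated pair decomposition [20]. Controlling many scores at once through the intermediate value theorem is the method of defensive forecasting [21].

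## III. Pair Search

A learner fails when two distant regions both remain plausible at the end, so we give a score to each pair of small, well-separated regions. A pair makes progress whenever the query leaves at least one of its regions uncut. There are exponentially many pairs, too many to control individually. We therefore keep light pairs in pools, which make progress on average, and track a pair individually only once it becomes heavy. Pairs may join regions that assume different noise levels, which is what makes the learner adaptive.

We first analyze the procedure under a known prior. We then remove the prior and prove a matching lower bound.

### A. Bayesian Pair Search

In this subsection we assume $n\ge d\ell$, so $d\le n$. Set
$$r=\sqrt{d/(n\ell)},\qquad L=(2n)^{12},\qquad \zeta=L^{-9d},\qquad t_k=2^{-k}.$$
Let $N$ be the least integer with $t_N\le1/(16L(2n)^n)$. Then $N=O(n\ell)$, $r\ell\le1$, and $d\ell^2\le d\ell/r=\Lambda$.

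**Goals.** A *goal* is a triple $j=(\sigma_j,E_j,p_j)$. Here $\sigma_j\le\log_2n$ and $E_j$ are positive multiples of $1/n$, and $p_j$ is the largest $p\in(0,\frac12)$ with $F_p(\sigma_j)\ge E_j$. If any $p$ qualifies, a largest one exists, because $F_p(\sigma_j)$ is continuous in $p$ and tends to zero as $p\to\frac12$.

Put $\rho_j=\sigma_jd$ and $s_j=1/(1+\sigma_j)$. Since $E_j\le\sigma_j\ln2\le\ln n$, there are at most $n^4$ goals. By (1) and monotonicity on $[0,\frac12]$, every $\nu\in[0,p_j]$ satisfies
$$z(\nu)\le e^{-2E_j},\qquad (2e^{E_j})^{s_j}\left(\nu^{s_j}+(1-\nu)^{s_j}\right)\le2.\tag{3}$$

We assume that $(\theta,\eta,J)$ is drawn from a known prior in which $\theta$ is uniform on $S$, $J$ is a goal, and $\eta\le p_J$. The aim is to make $\mathbb E[e^{nE_J}\|\hat\theta-\theta\|^{\rho_J}]$ small.

**Probes.** Fix a finite $(t_N/4)$-net $Q$ of $S$. To *probe* $x\in S$, draw $(\xi,\chi)\in Q\times\{\pm1\}$ with probability proportional to $(t_N/2-\|\chi\xi-x\|)_+$. Query $\xi$, and record only the *answer*, defined as $\chi$ times the label. Given $(\theta,\eta)$, probes have three properties:

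- The law of the answer is continuous in $x$.
- Probing $-x$ exchanges the probabilities of the two answers.
- If $|\langle\theta,x\rangle|>t_N$, the answer differs from $h_\theta(x)$ with probability at most $\sup\eta$.

After answers $y_1,\dots,y_l$, define a measure on $S$ for each goal by
$$m_j(V)=(2e^{E_j})^l\ \mathbb P(J=j,\ \theta\in V,\ Y_1=y_1,\dots,Y_l=y_l).$$
At all times $m_j\le(2n)^n\mu$.

**Pairs.** For $0\le k\le N$, partition $S$ into the Voronoi cells of a maximal $t_k$-separated set. Each level-$k$ cell lies within $t_k$ of its center. Define the pseudometric $\operatorname{gap}(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

A *pair* consists of goals $j,j'$, a level $k$, a sign $\tau$, and level-$k$ cells $A,B$ whose centers $u,v$ satisfy
$$\operatorname{gap}(u,v)\ge Lt_k,\qquad \|u-\tau v\|\le5Lt_k.$$
Its *width* is $w=t_k$ if $\tau=+1$, and $w=1$ if $\tau=-1$. Pairs of the second kind guard against confusing $\theta$ with $-\theta$. The *score* of a pair is
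$$T=\left(w^{\rho_j}m_j(A)\right)^{a}\left(w^{\rho_{j'}}m_{j'}(B)\right)^{1-a},\qquad a=\frac{E_{j'}}{E_j+E_{j'}}.$$
The exponent $a$ is chosen so that
$$aE_j=(1-a)E_{j'}.\tag{4}$$

**Pools.** Initially, all pairs with the same $(j,j',k,\tau)$ form one *pool*. The value of a pool is $X=(\sum_iT_i^s)^{1/s}$, summed over its current members, where
$$\frac1s=\frac a{s_j}+\frac{1-a}{s_{j'}}\quad\text{if }\tau=+1,\qquad s=1\quad\text{if }\tau=-1.$$
Note that $s\le1$ and $r/s\le r\ell/\ln2\le3/2$. A pair that leaves its pool becomes a *single*. The potential is
$$\Psi=\sum_{\text{pools}}X^r+\frac\zeta n\sum_{\text{singles}}T^r.$$
A superscript $\pm$ denotes the value of a quantity after the answer $\pm1$ to a probe at $x$. We write $\mathcal B(x,t)$ for the points of $S$ within Euclidean distance $t$ of $x$.

> **Algorithm 1: Bayesian Pair Search**
>
> 1. Repeat $n$ times:
>    - In each pool, simultaneously turn all members with $T^s>\zeta X^s$ into singles.
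>    - Probe a point $x$ minimizing $\max\{\Psi^+(x),\Psi^-(x)\}$, and update every $m_j$.
> 2. Set $H=3(4L)^{d\log_2n}\left(1+\sum_iT_i\right)$, summing over all pairs.
> 3. Call $\mathcal B(x,t_k)$, $0\le k\le N$, *heavy* if $t_k^{\rho_j}m_j(\mathcal B(x,t_k))>H$ for some $j$.
> 4. Let $x^*$ be the center of a heavy ball of least radius, or any point if no ball is heavy. Output the point $\hat\theta\in Q$ nearest to $x^*$.

#### 1) Growth of the Scores

Say that $x$ *cuts* a level-$k$ cell with center $u$ if $|\langle u,x\rangle|\le2t_k$. Say that $x$ *touches* a level-$k$ pair with first center $u$ if $|\langle u,x\rangle|\le6Lt_k$.

**Lemma 1.** *For every pair and every $x\in S$:*

*(a) $T^\pm\le2nT$.*

*(b) If $x$ cuts at most one of $A,B$, then $T^+T^-\le T^2$.*

*(c) If $x$ does not touch the pair, then $(T^+)^s+(T^-)^s\le2T^s$.*

*Proof.* A zero score stays zero, so assume $T>0$. The answer $\pm1$ multiplies $m_j(A)$ by $R^\pm=2e^{E_j}P^\pm$. Here $P^\pm$ is the probability of that answer given the past answers, $J=j$, and $\theta\in A$. Define $R'^\pm$ in the same way for $m_{j'}(B)$. Then
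$$T^\pm/T=(R^\pm)^a(R'^\pm)^{1-a},$$
and (a) follows from $e^{E_j},e^{E_{j'}}\le n$.

We always have $R^+R^-\le e^{2E_j}$. If $A$ is not cut, then for all $\theta\in A$ the product $\langle\theta,x\rangle$ has the sign of $\langle u,x\rangle$ and magnitude above $t_N$. The opposite answer then has probability $\nu\le p_j$, and (3) gives
$$R^+R^-=z(\nu)^2e^{2E_j}\le e^{-2E_j}.$$
The same statements hold for $B$, with $j'$ and $\nu'$. Together with (4), they prove (b).

For (c), we have $|\langle u,x\rangle|>6Lt_k$. Hence $\langle\tau v,x\rangle$ has the same sign as $\langle u,x\rangle$ and magnitude above $Lt_k$, and neither cell is cut.

Suppose $\tau=+1$, and let $b=as/s_j$, so that $1-b=(1-a)s/s_{j'}$. The weighted AM–GM inequality gives
$$(T^\pm/T)^s\le b\,(R^\pm)^{s_j}+(1-b)\,(R'^\pm)^{s_{j'}}.$$
Summing over the two answers and applying (3) proves the claim.

Suppose $\tau=-1$. The two cells now favor opposite answers, so by (4),
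$$\frac{T^++T^-}{T}=2e^{2aE_j}\left[(1-\nu)^a\nu'^{\,1-a}+\nu^a(1-\nu')^{1-a}\right].$$
By continuity, we may assume $\nu,\nu'>0$. Write $\nu=e^{-\alpha}/(2\cosh\alpha)$ with $\alpha\ge0$, so that $z(\nu)=1/\cosh\alpha$. Define $\alpha'$ likewise. The bracket equals
$$z(\nu)^az(\nu')^{1-a}\cosh\left(a\alpha-(1-a)\alpha'\right).$$
The argument of $\cosh$ has magnitude at most $\max\{a\alpha,(1-a)\alpha'\}$. Convexity of $\ln\cosh$ gives $\cosh(a\alpha)\le(\cosh\alpha)^a$, and similarly for $\alpha'$. The bracket is therefore at most $\max\{z(\nu)^a,z(\nu')^{1-a}\}$. By (3) and (4), this is at most $e^{-2aE_j}$. ∎

We will look for a good probe along a random great circle. The next lemma shows that, on most circles, no probe cuts both of two separated cells.

**Lemma 2.** *Let $u,v\in S$ satisfy $\operatorname{gap}(u,v)\ge Mt$, where $M\ge1$ and $t>0$. A uniformly random great circle contains a point $x$ with $|\langle u,x\rangle|\le t$ and $|\langle v,x\rangle|\le t$ with probability at most $12d/\sqrt M$.*

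*Proof.* Generate the circle from the columns of a standard Gaussian $(d+1)\times2$ matrix $\Gamma$. The vectors $e_\pm=(u\pm v)/\|u\pm v\|$ are orthonormal, so $G=[e_+\ e_-]^\top\Gamma$ is a standard Gaussian $2\times2$ matrix.

A point $x$ as in the statement has $|\langle e_\pm,x\rangle|\le2/M$. Write $x=\Gamma c/\|\Gamma c\|$ with $\|c\|=1$. If $\|\Gamma\|_F^2\le M$, then $\|Gc\|\le2\sqrt{2/M}$. Some coordinate of $c$ has magnitude at least $1/\sqrt2$, so one column of $G$ lies within $4/\sqrt M$ of the span of the other.

Each of these two distances is the magnitude of a standard normal variable, so this event has probability at most $8/\sqrt M$. Finally, Markov's inequality gives $\mathbb P(\|\Gamma\|_F^2>M)\le2(d+1)/M$. ∎

**Theorem 1.** *For every sequence of answers, the final scores of Algorithm 1 satisfy $\sum_iT_i\le e^{O(\Lambda)}$.*

*Proof.* Fix a round, and call each pool and each single (including the new singles) a *group*. Let $\bar X$ be the value of a pool at the start of the round, or the current score of a single. Let $\bar\Psi$ be the potential computed from these values. A pool releases fewer than $1/\zeta$ singles, each with score at most its own value. Hence $\bar\Psi\le(1+1/n)\Psi$, where $\Psi$ is the potential at the start of the round.

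Groups with $\bar X=0$ contribute nothing. For any other group, let $X^\pm(x)$ be its value after the round and put $U^\pm=(X^\pm/\bar X)^r$. By Lemma 1(a), $U^\pm\le e^{r\ell}$. Draw a random great circle, and call the group *good* if $U^+U^-\le1+7/n$ everywhere on it. We claim that each group is good with probability at least $1-1/n$.

For a single, apply Lemma 2 with $t=2t_k$ and $M=L/2$. Some point of the circle cuts both cells with probability at most $17d/\sqrt L\le1/n$. If no point does, the single is good by Lemma 1(b).

For a pool, put $\omega_i=(T_i/\bar X)^s$ for each remaining member. Then $\omega_i\le\zeta$ and $\sum_i\omega_i\le1$. Let $W$ be the largest total weight of members touched by one point of the circle. We have
$$W^2\le\sum_{i,i'}\omega_i\omega_{i'}\mathbf 1\{\text{some point of the circle touches both }i\text{ and }i'\}.$$
If the first centers of $i$ and $i'$ have gap at least $6L^2t_k$, Lemma 2 bounds the probability of this event by $12d/\sqrt L$. For fixed $i$, the number of remaining $i'$ is at most
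$$2(12L^2+1)^{d+1}(10L+1)^{d+1}\le L^{8d}.$$
Thus $\mathbb EW^2\le12d/\sqrt L+\zeta L^{8d}\le13d/\sqrt L$. Since $\sqrt L=64n^6$ and $d\le n$, Markov's inequality gives $W\le1/(2n^2)$ with probability at least $1-1/n$.

On this event, parts (a) and (c) of Lemma 1 give, everywhere on the circle,
$$(X^+)^s+(X^-)^s\le(2+4nW)\bar X^s\le2(1+1/n)\bar X^s.$$
By AM–GM, $U^+U^-\le(1+1/n)^{2r/s}\le(1+1/n)^3\le1+7/n$. This proves the claim.

We can therefore fix a circle on which the groups that are not good account for at most a $1/n$ fraction of $\bar\Psi$. These groups have $U^++U^-\le2e$. For a good group, the inequality $(e^{r\ell}-U^+)(e^{r\ell}-U^-)\ge0$ yields
$$U^++U^-\le e^{r\ell}+e^{-r\ell}U^+U^-\le2\cosh(r\ell)+7/n.$$
So everywhere on this circle,
$$\tfrac12(\Psi^++\Psi^-)\le\left(\cosh(r\ell)+7/n\right)\bar\Psi.$$

The function $\Psi^+(x)-\Psi^-(x)$ is continuous and odd, so it vanishes somewhere on the circle. The algorithm's probe is at least as good as that point. Whichever answer arrives, the round therefore multiplies $\Psi$ by at most $\exp(r^2\ell^2/2+8/n)$. Over $n$ rounds the factor is at most $\exp(d\ell/2+8)$.

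It remains to bound the initial potential. Initially $m_j(S)\le1$. Hölder's inequality and the identity $\rho_js_j=d(1-s_j)$ give, at each level,
$$\sum_A\left(t_k^{\rho_j}m_j(A)\right)^{s_j}\le t_k^{\rho_js_j}(12/t_k)^{d(1-s_j)}\le12^d.$$
If $\tau=+1$, then $T^s\le(t_k^{\rho_j}m_j(A))^{s_j}+(t_k^{\rho_{j'}}m_{j'}(B))^{s_{j'}}$. If $\tau=-1$, then $T\le m_j(A)+m_{j'}(B)$. Within a pool, a cell occurs at most $(10L+1)^{d+1}$ times in each position. Hence $X^s\le e^{O(d\ell)}$, and since $r/s\le3/2$, also $X^r\le e^{O(d\ell)}$.

There are at most $2(N+1)n^8$ pools, so the initial and final potentials are both at most $e^{O(d\ell)}$. Finally, because $r,s\le1$,
$$\sum_iT_i\le\sum_{\text{pools}}X+\sum_{\text{singles}}T\le(n\Psi/\zeta)^{1/r}\le e^{O(d\ell/r)}=e^{O(\Lambda)}.\qquad∎$$

#### 2) Error of the Estimate

We now show that small scores give one estimate that serves every goal.

**Theorem 2.** *Under any prior as above, Algorithm 1 satisfies*
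$$\mathbb E\left[e^{nE_J}\|\hat\theta-\theta\|^{\rho_J}\right]\le e^{O(\Lambda)}.$$

*Proof.* Fix the answers. We first show that two heavy balls of the same radius $t$ cannot have centers at distance $3t$ or more. Suppose that $V$ and $V'$ are such balls, heavy for $j$ and $j'$ respectively. Draw $\phi$ and $\phi'$ independently from the normalized restrictions of $m_j$ to $V$ and of $m_{j'}$ to $V'$. Then $\|\phi-\phi'\|\ge t$.

By (2), the points with gap less than $2Lt_N$ from $\phi$ have $m_{j'}$-measure at most $(2n)^n\cdot8Lt_N\le1/2$. Heaviness gives $m_{j'}(V')>1$. So with probability at least $1/2$, there is a level $k$ with
$$2Lt_k\le\operatorname{gap}(\phi,\phi')<4Lt_k.$$
In that case choose $\tau$ with $\|\phi-\tau\phi'\|=\operatorname{gap}(\phi,\phi')$. The level-$k$ cells containing $\phi$ and $\phi'$ form a pair with goals $j,j'$ and sign $\tau$. Its width satisfies $4Lw\ge\|\phi-\phi'\|\ge t$.

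Let $I$ be the set of pairs with goals $j,j'$ and $4Lw\ge t$. For $i\in I$, heaviness gives
$$\mathbb P(\phi\in A_i)\le\frac{t^{\rho_j}m_j(A_i)}H\le\frac{(4L)^{d\log_2n}}H\,w_i^{\rho_j}m_j(A_i),$$
and likewise for $\phi'$. Therefore
$$\frac12\le\sum_{i\in I}\mathbb P(\phi\in A_i)\,\mathbb P(\phi'\in B_i)\le\sum_{i\in I}\mathbb P(\phi\in A_i)^a\,\mathbb P(\phi'\in B_i)^{1-a}\le\frac{(4L)^{d\log_2n}}H\sum_iT_i\le\frac13,$$
a contradiction.

It follows that no ball $\mathcal B(x,t_k)$ with $\|x-x^*\|\ge3t_k$ is heavy. If one were, then $t_k$ would be at least the smallest heavy radius, and $\mathcal B(x^*,t_k)$ would be heavy too.

The shell $\{\theta\in S:3t_k\le\|\theta-x^*\|<6t_k\}$ is covered by at most $13^{d+1}$ balls of radius $t_k$ centered in the shell, and none of them is heavy. On this shell $\|\hat\theta-\theta\|\le7t_k$. Points in no shell have $\|\hat\theta-\theta\|\le4t_N$. For every goal, then,
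$$\int\|\hat\theta-\theta\|^{\rho_j}\,dm_j\le(N+1)\,13^{d+1}\,7^{\rho_j}H+(4t_N)^{\rho_j}m_j(S).\tag{5}$$

By the definition of $m_j$, the expectation in the theorem is the left side of (5), summed over $j$ and averaged uniformly over the $2^n$ answer sequences. The first term on the right contributes $e^{O(\Lambda)}$, by Theorem 1 and $d\ell^2\le\Lambda$. The second contributes
$$\sum_j(4t_N)^{\rho_j}e^{nE_j}\,\mathbb P(J=j)\le1,$$
because $4t_N\le2^{-n}$ and $E_j\le\rho_j\ln2$. ∎

### B. Minimax Pair Search

Removing the prior gives our main result.

**Theorem 3.** *There is an absolute constant $K$ with the following property. For all $n\ge2$ and $d\ge1$, there is a randomized learner, depending only on $n$ and $d$, such that*
$$\mathbb E\left[\Delta^{\sigma d}\right]\le\exp\left(-nF_p(\sigma)+K\sqrt{nd\ln^3(2n)}\right)$$
*for all $p\in(0,\frac12)$, all $\theta\in S$, all $\eta\le p$, and all $0<\sigma\le\log_2n$.*

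*Proof.* If $n<d\ell$, then $nF_p(\sigma)\le n\ell\le\Lambda$, and the bound follows from $\Delta\le1$. So assume $n\ge d\ell$.

Consider the following game. The learner picks one of the finitely many depth-$n$ decision trees with queries and outputs in $Q$. A single uniformly random rotation is applied to all its queries and to its output. Nature picks $(\theta,\eta,j)$ with $\eta\le p_j$. The learner pays $e^{nE_j}\mathbb E\|\hat\theta-\theta\|^{\rho_j}$.

Take any finitely supported mixed strategy of nature. In the rotated coordinates, it becomes a prior under which $\theta$ is uniform. Algorithm 1 for this prior is a mixture of decision trees, obtained by fixing the randomness of its probes. By Theorem 2, some tree pays at most $e^{K'\Lambda}$, where $K'$ is an absolute constant.

By von Neumann's minimax theorem, for each finite set of nature's choices, some mixture of trees pays at most $e^{K'\Lambda}$ against all of them. The mixtures form a compact simplex, and each choice of nature imposes a closed constraint. Hence one mixture meets all the constraints. This mixture is our learner.

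Given $p$ and $\sigma$, put $\sigma'=\lfloor n\sigma\rfloor/n$ and $E'=\lfloor nF_p(\sigma')\rfloor/n$. The Lipschitz property gives $E'\ge F_p(\sigma)-2/n$. If $E'=0$, the bound is trivial. Otherwise $(\sigma',E')$ belongs to a goal $j$ with $p_j\ge p$, and
$$\mathbb E\Delta^{\sigma d}\le\mathbb E\Delta^{\rho_j}\le\mathbb E\|\hat\theta-\theta\|^{\rho_j}\le\exp\left(-nF_p(\sigma)+2+K'\Lambda\right).\qquad∎$$

The learner does not need to synthesize exact query points. The three properties of probes still hold if $\xi$ is replaced by a fresh draw from $\mu$ conditioned to lie within $t_N/2$ of $\xi$. Theorem 3 thus also holds for selective sampling from an unlimited unlabeled stream.

### C. Optimality

The converse is the classical volume argument [17]. It applies even when the noise is constant and known.

**Theorem 4.** *Let $\theta$ be uniform on $S$ and let $\eta\equiv p$. For every learner and every $\sigma>0$,*
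$$\mathbb E\left[\Delta^{\sigma d}\right]\ge\pi^{-\sigma d}(2n+2)^{-(1+\sigma)}e^{-nE_p(\sigma)}.$$

*Proof.* Fix the learner's randomness. Given $\theta$, the observed labels determine which labels were flipped. Conditional on $\theta$ and on exactly $k$ flips, each label sequence thus has probability at most $1/\binom nk$. There are $2^n$ sequences, each with one output, so (2) gives
$$\mathbb P(\Delta\le t\mid k\text{ flips})\le2^n(\pi t)^d\Big/\binom nk.\tag{6}$$
Choose $t$ to make the right side equal to $1/2$. With $s=1/(1+\sigma)$,
$$\mathbb E\Delta^{\sigma d}\ge\frac{t^{\sigma d}}2\binom nkp^kq^{n-k}=\pi^{-\sigma d}\,2^{-\sigma n}\left[\frac12\binom nkp^{sk}q^{s(n-k)}\right]^{1+\sigma}.$$
By the binomial theorem, some $k$ makes the bracket at least $(p^s+q^s)^n/(2n+2)$. Now apply (1). ∎

#### 1) Excess Risk

**Corollary 1.** *Fix $p$, and let $n$ and $d$ vary so that $n/(d\ln^3n)\to\infty$. Then*
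$$R_n(d,p)=\exp\left(-(1+o(1))\,nE_p(1/d)\right),$$
*and the learner of Theorem 3 attains this rate.*

*Proof.* Concavity gives $nE_p(1/d)\ge nE_p(1)/d$, which dominates $\ln n$. The lower bound then follows from Theorem 4 with $\sigma=1/d$.

For the upper bound, note that $\Lambda/n\to0$. Take $\sigma=\max\{1/d,\sqrt{\Lambda/n}\}$, which is eventually at most one. Jensen's inequality and Theorem 3 give
$$-\ln\mathbb E\Delta\ge\frac nd\left(\frac{E_p(\sigma)}\sigma-K\sqrt{\Lambda/n}\right).$$
Either $\sigma=1/d$, or both $\sigma$ and $1/d$ are at most $\sqrt{\Lambda/n}$. Since $E_p(\sigma)/\sigma\to D(p\|\frac12)$ as $\sigma\to0$, in both cases the bracket equals $(1+o(1))\,dE_p(1/d)$. ∎

As $p\to0$, the exponent tends to $(\ln2)/d$. This is the rate at which each label halves the volume of a $d$-dimensional region of uncertainty.

#### 2) Label Complexity

**Corollary 2.** *Fix $p$ and $\beta\in[0,1]$, and let $f\in[p,\frac12)$ be the unique solution of $D(f\|p)=\beta D(f\|\frac12)$. Let $d,\varepsilon,\delta$ vary so that*
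$$\delta\le\tfrac12,\qquad\frac{\ln(1/\varepsilon)}{\ln^3(2d)}\to\infty,\qquad\frac{\ln(1/\delta)}{d\ln(1/\varepsilon)}\to\beta.$$
*Then*
$$n^*(\varepsilon,\delta)=(1+o(1))\,\frac{d\ln(1/\varepsilon)}{D(f\|\frac12)},$$
*and the learner of Theorem 3 attains this bound.*

*Proof.* Let $n_0=d\ln(1/\varepsilon)/D(f\|\frac12)$ and fix $\gamma\in(0,1)$. For $n$ of order $n_0$, both $d$ and $\Lambda$ are $o(n_0)$.

For the upper bound, first suppose $\beta>0$. Choose $s\in(0,1)$ with $f=p^s/(p^s+q^s)$, and set $\sigma=1/s-1$. By (1), $E_p(\sigma)=(\beta+\sigma)D(f\|\frac12)$.

We check that $F_p(\sigma)=E_p(\sigma)$. With $\alpha=\frac12\ln(q/p)$, substitution gives $z(p)=1/\cosh\alpha$ and
$$E_p(\sigma)=\ln\cosh\alpha-\tfrac1s\ln\cosh(s\alpha),\qquad D(f\|p)-D(f\|\tfrac12)=\ln\cosh\alpha-\alpha\tanh(s\alpha).$$
The second expression is nonpositive because $\beta\le1$. Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh y\ge(y/2)\tanh y$. Hence
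$$\tfrac1s\ln\cosh(s\alpha)\ge\tfrac\alpha2\tanh(s\alpha)\ge\tfrac12\ln\cosh\alpha,$$
so $E_p(\sigma)\le\frac12\ln(1/z(p))$, as required.

For $n=\lceil(1+\gamma)n_0\rceil$, Markov's inequality and Theorem 3 now give
$$\mathbb P(\Delta>\varepsilon)\le\varepsilon^{-\sigma d}e^{-nE_p(\sigma)+K\Lambda}=\varepsilon^{\,d(\beta+\gamma(\beta+\sigma)-o(1))},$$
which is eventually below $\delta$. For $\beta=0$, apply this bound with an arbitrarily small $\beta'>0$. The corresponding solution $f$ tends to $p$ as $\beta'\to0$.

For the lower bound, take $\theta$ uniform, $\eta\equiv p$, and $n=\lfloor(1-\gamma)n_0\rfloor$. For $k=fn+o(n)$, Stirling's formula shows that the right side of (6), with $t=\varepsilon$, equals $\varepsilon^{\,d(\gamma-o(1))}$, which tends to zero.

If $\beta=0$, the number of flips is within $n^{2/3}$ of $fn=pn$ with probability tending to one. The failure probability therefore tends to one. If $\beta>0$, the event of exactly $\lceil fn\rceil$ flips has probability
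$$e^{-nD(f\|p)+o(n)}=\varepsilon^{\,d((1-\gamma)\beta+o(1))},$$
which eventually exceeds $2\delta$. In both cases the budget $n$, and hence every smaller budget, is insufficient. ∎

## IV. Comparison with Existing Strategies

In this section, we evaluate the optimal exponent against two standard strategies. All entries are computed from the formulas.

The first strategy applies generalized binary search [15] to an $\varepsilon$-net. Treating the target as a member of the net and charging $\varepsilon$ for rounding gives a bound of order $\varepsilon+\varepsilon^{-d}e^{-n(1-z(p))/4}$. The best choice of $\varepsilon$ gives the exponent $(1-z(p))/(4(d+1))$.

The second strategy divides the budget equally among $d$ one-dimensional searches. However well these searches are designed, Theorem 4 in dimension one limits the exponent of their expected errors to $E_p(1)/d$. This is strictly below $E_p(1/d)$ for all $d\ge2$, by strict concavity.

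**Table I.** Exponent of the expected error, multiplied by $d$. Larger is better.

| $p$ | $d$ | Net with the bound of [15] | Limit for separate searches | Pair search (optimal) |
|---|---|---|---|---|
| 0.1 | 2 | 0.067 | 0.223 | **0.280** |
| 0.1 | 10 | 0.091 | 0.223 | **0.347** |
| 0.1 | 100 | 0.099 | 0.223 | **0.366** |
| 0.3 | 2 | 0.014 | 0.043 | **0.056** |
| 0.3 | 10 | 0.019 | 0.043 | **0.075** |
| 0.3 | 100 | 0.021 | 0.043 | **0.082** |

As $p\to1/2$, we have $E_p(1/d)\sim(1-2p)^2/(2(d+1))$. In this limit the optimal exponent is four times that of the first strategy and $2d/(d+1)$ times the limit for the second.

## V. Conclusions & Future Work

We have determined the minimax exponent for actively learning halfspaces on the sphere under Massart noise, in every dimension. We have also found the leading constant of the label complexity for failure probabilities down to $\varepsilon^d$. To first order, noise of unknown shape and unknown level costs no more than constant noise of known level.

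Some questions are not settled here. Pair search handles exponentially many cells, and its minimax version is obtained from an existence argument, so an efficient learner with the same exponent is still needed. Our bounds need not match when $\delta$ is far below $\varepsilon^d$. The remainder $K\Lambda$ in Theorem 3 is also much larger than the one in Theorem 4. Finally, Lemma 2 relies on round cells, and extending the result to arbitrary data distributions would require a way to handle long, thin ones.
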